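# POLICY AGGREGATION AND THE STABILITY OF PROGRESSIVE HEDGING

Claude

*Autonomous unpublished manuscript*

The progressive hedging algorithm reconciles the solutions of scenario subproblems by weighted averaging. We ask what other rule could serve. Let the averaging be replaced by any mapping into the implementable policies that leaves those policies fixed. We show that the policy iterates stay bounded, from every initial policy and on every unconstrained polyhedral convex problem with bounded level sets, if and only if the mapping is the conditional expectation for a single weighting of the scenarios, or a limit of such mappings. Neither linearity nor continuity is assumed. Medians, trimmed means and inconsistent weights can nevertheless be used on some smooth, strongly convex problems, if the decisions are shifted by their prices before aggregation. For each monotone, translation-equivariant, coordinatewise rule that ignores no scenario, we find the critical condition number. Whatever the penalty parameter, convergence is linear below this number. Above it, given enough variables per period, the algorithm can cycle.

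**1. Introduction.** Scenario analysis is meant for a planner who can list what may happen but hesitates to say how likely each possibility is. The progressive hedging algorithm of Rockafellar and Wets [1] serves such a planner by solving a subproblem for each scenario, forming a compromise among the solutions, and charging the scenarios for their departures from it. The compromise is a weighted average. In [1] this is offered as a convenient device, with the warning that the weights need not be read as probabilities.

A planner who takes the warning seriously might prefer another device. A median would protect against eccentric scenarios. Different committees might supply the weights for different decisions. We want to know how much of this freedom the algorithm allows.

Let $S$ be a finite set of scenarios. For each $s\in S$ there is a convex cost $f_s$ and a closed convex set $C_s$ of decisions $x=(x_1,\dots,x_T)\in\mathbb R^n$, where $x_t\in\mathbb R^{n_t}$ and $n_t\ge1$. The information at time $t$ is a partition $\mathscr A_t$ of $S$. As in [1], these partitions need not be nested. A *bundle* is a pair $(t,A)$ with $A\in\mathscr A_t$.

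The space of *policies* $X:S\to\mathbb R^n$ is denoted by $\mathscr E$. A policy is *admissible* if $X(s)\in C_s$ for all $s$. It is *implementable* if it lies in
$$\mathscr N=\{X\in\mathscr E\mid X_t\text{ is constant on }A\text{ for every bundle }(t,A)\}.$$
Weights $p_s>0$, with $p(A)=\sum_{s\in A}p_s$, determine the aggregation operator of [1]:
$$(J_pX)_t(s)=\frac1{p(A)}\sum_{s'\in A}p_{s'}X_t(s')\qquad(s\in A\in\mathscr A_t).\tag{1.1}$$

By an *aggregation rule* we mean any mapping
$$M:\mathscr E\to\mathscr N\quad\text{with}\quad M(Y)=Y\text{ for all }Y\in\mathscr N.\tag{1.2}$$
It may be discontinuous, and its compromise for one bundle may depend on the proposals for all the others. Our question is: *for which rules $M$ does progressive hedging work?* Without weights there is no expected cost to minimize, so we ask only that the policies remain bounded.

Even this forces $M$ to be an operator $J_p$ or a limit of such operators (Theorem 4.4). The limits are excluded if the algorithm must also converge to an admissible policy on feasible constrained problems (Corollary 4.5). Thus additivity, a single weighting, and Bayes' rule for passing between bundles all follow from stability.

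One may then ask how much can be saved on better behaved problems. For a large class of rules, and a form of the algorithm that coincides with the original when $M=J_p$, the critical condition number is
$$\kappa^*=\frac{\Lambda+1}{\Lambda-1},$$
where $\Lambda^2-1$ is a chi-square distance from the rule to the nearest $J_p$ (Theorem 6.1). For the coordinatewise median of three scenarios, $\kappa^*=2+\sqrt3$.

**2. General framework.** Fix a rule $M$ and a parameter $r>0$, and write $D(X)=X-M(X)$.

PROGRESSIVE HEDGING WITH THE RULE $M$. *Choose $\hat X^0\in\mathscr N$ and put $W^0=0$. For $\nu=1,2,\dots$ do the following.*

*Step 1. For each $s$, let $X^\nu(s)$ minimize $f_s(x)+x\cdot W^{\nu-1}(s)+\frac r2|x-\hat X^{\nu-1}(s)|^2$ over $C_s$.*

*Step 2. Put $\hat X^\nu=M(X^\nu)$.*

*Step 3. Put $W^\nu=W^{\nu-1}+r(X^\nu-\hat X^\nu)$.*

We call this the *direct form*. For $M=J_p$, finite convex costs, and bounded level sets in $C_s$, Theorem 5.1 of [1] applies. It says that, from any initial policy, $(\hat X^\nu,W^\nu)$ converges to a primal-dual solution of the expected cost problem whenever one exists.

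When $C_s=\mathbb R^n$, Step 1 is equivalent, in view of Step 3, to
$$G^\nu(s)\in\partial f_s(X^\nu(s)),\qquad\text{where }G^\nu:=-W^\nu-r(\hat X^\nu-\hat X^{\nu-1}).\tag{2.1}$$

A small example shows what can go wrong. Take one scalar decision, one bundle, and the three costs $|x-1|$, $|x-3|$, $|x-5|$. Let $M$ be the median, $r=1$ and $\hat X^0=0$. The policies $X^1,\dots,X^7$ are
$$(1,1,1),\ (1,2,2),\ (2,3,3),\ (4,3,4),\ (5,4,5),\ (6,6,5),\ (7,7,6).$$
Afterward $X^\nu=(\nu,\nu,\nu)$ and $W^\nu=(-2,-2,-2)$. Each scenario has resisted in its turn and been outvoted, and the decision travels to infinity.

An evident remedy is to let the rule see the prices. In the *shifted form*, Step 2 becomes
$$\hat X^\nu=M(Z^\nu),\qquad Z^\nu:=X^\nu+r^{-1}W^{\nu-1}.\tag{2.2}$$
Then $W^\nu=rD(Z^\nu)$, and (2.1) remains valid. We allow this form to start from $(M(Z^0),rD(Z^0))$ for any $Z^0\in\mathscr E$. For linear $M$ one has $MW^\nu=0$ throughout, so the two iterations agree.

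The closest results known to us are Ryu's uniqueness theorem for Douglas–Rachford splitting [2] and the representation of frugal splittings by Morin, Banert and Giselsson [3]. They concern methods that combine subproblem solutions linearly and must solve a specified problem. Here both linearity and the problem being solved are conclusions. Sharp linear rates for ordinary Douglas–Rachford splitting are due to Giselsson and Boyd [4]. Coordinatewise medians and trimmed means are used in robust gradient methods [5], where the guarantees concern reaching a neighborhood of a solution. Axiomatic characterizations of weighted means are given by Aczél and Wagner [6] and, with a ranking of the sources, by Hamze Bajgiran and Owhadi [7].

Several of our tools are borrowed. Proposition 4.3 adapts the separation argument relating common priors to the absence of agreeable bets (Morris [8], Samet [9]). The ranked averages of §3 come from conditional probability systems; see Myerson [10]. The first step in §6 follows the theory of diagonal scaling in robust control [11]. Prescribing a cycle at roots of unity and fitting a function to it is a technique used by Goujaud, Taylor and Dieuleveut [12].

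**3. Basic assumptions and properties.** A *test problem* has $C_s=\mathbb R^n$ for all $s$, with each $f_s$ a maximum of finitely many affine functions and having bounded level sets. This class is closed under positive scaling. Dividing costs and prices by $r$, we therefore take $r=1$ in §§3–4.

A policy $X\in\mathscr N$ is *dominated* if some other $X'\in\mathscr N$ has $f_s(X'(s))<f_s(X(s))$ in every scenario where $X'(s)\ne X(s)$. We consider two properties of the direct form, each required for every test problem and every $\hat X^0\in\mathscr N$.

- The rule is *stable* if $\{\hat X^\nu\}$ is bounded.
- The rule is *sound* if, whenever $(\hat X^\nu,W^\nu)$ converges, the limit policy is undominated.

Next take an ordered partition $S_1,\dots,S_k$ of $S$ and weights $p_s>0$. The *rank* of a bundle $(t,A)$ is the least $j$ with $A\cap S_j\neq\emptyset$. The associated *ranked average* assigns to this bundle the $p$-weighted average of $X_t$ over $A\cap S_j$.

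Ranked averages are exactly the limits of operators (1.1). In one direction, use the weights $\varepsilon^jp_s$ on $S_j$ and let $\varepsilon\downarrow0$. In the other, pass to a subsequence along which all ratios of weights converge in $[0,\infty]$, and group together scenarios whose ratio has a finite positive limit.

Call $U\in\mathscr E$ *incoherent* if some $Y\in\mathscr N\setminus\{0\}$ satisfies
$$Y(s)\cdot U(s)<0\quad\text{whenever }Y(s)\ne0.\tag{3.1}$$
As a price system, such a $U$ subsidizes the implementable change $Y$ in every scenario that the change affects.

PROPOSITION 3.1. *Every ranked average is stable and sound.*

PROOF. Put $\langle X,X'\rangle_j=\sum_{s\in S_j}p_sX(s)\cdot X'(s)$. For $Y\in\mathscr N$, let $Y^{[j]}$ agree with $Y$ on the bundles of rank $j$ and vanish on the others. On $S_j$ one has $Y=\sum_{i\le j}Y^{[i]}$. The seminorm $\|\cdot\|_j$ is a norm on policies of the form $Y^{[j]}$, and
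$$\langle Y^{[j]},U\rangle_j=0\quad\text{whenever }MU=0.\tag{3.2}$$

No element $U$ of $\ker M$ is incoherent. Indeed, for $Y\neq0$ take the least $j$ with $Y^{[j]}\ne0$. Then $Y=Y^{[j]}$ on $S_j$, and (3.2) contradicts (3.1).

Since $M$ is a linear projection, $MW^\nu=0$. Suppose $(\hat X^\nu,W^\nu)\to(X^*,W^*)$. Then $X^\nu\to X^*$ by Step 3, and $-W^*(s)\in\partial f_s(X^*(s))$ by (2.1). If $X'$ dominated $X^*$, the change $X'-X^*$ would show $-W^*\in\ker M$ to be incoherent. Hence $M$ is sound.

On a test problem the subgradients $G^\nu$ are bounded. Applying $M$ to (2.1) gives $\hat X^\nu-\hat X^{\nu-1}=-MG^\nu$. It follows that $W^\nu$ and $X^\nu-\hat X^\nu$ are bounded.

We show by induction on $j$ that $Y^\nu:=(\hat X^\nu)^{[j]}$ is bounded. By the induction hypothesis, $X^\nu-Y^\nu$ is bounded on $S_j$. A convex function with bounded level sets grows at least linearly, so there are constants $\eta>0$, $c$ and $c'$ with
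$$G^\nu(s)\cdot Y^\nu(s)\ge f_s(X^\nu(s))-f_s(0)-c\ge\eta|Y^\nu(s)|-c'\qquad(s\in S_j).$$
By (2.1) and (3.2),
$$\tfrac12\|Y^\nu\|_j^2-\tfrac12\|Y^{\nu-1}\|_j^2\le\langle Y^\nu,Y^\nu-Y^{\nu-1}\rangle_j=-\langle Y^\nu,G^\nu\rangle_j.$$
The right side is negative whenever $\|Y^\nu\|_j$ exceeds a fixed constant. This proves boundedness. □

For the converse we shall prescribe the iterates first and find the costs afterward.

PROPOSITION 3.2. *Prescribe $\hat X^0\in\mathscr N$ and $X^1,X^2,\dots\in\mathscr E$. With $W^0=0$, define $\hat X^\nu$, $W^\nu$ and $G^\nu$ by Steps 2 and 3 and the formula in (2.1). Assume the following.*

*(i) For all $s$ and all $j,k\ge1$,*
$$(G^{k+1}(s)-G^k(s))\cdot(X^{j+1}(s)-X^j(s))\ge0.$$

*(ii) For all large $\nu$ one has $X^\nu\in\mathscr N$, $X^\nu-X^{\nu-1}=a$ and $G^\nu=G$, where $a\ne0$ and $G(s)\cdot a(s)>0$ whenever $a(s)\ne0$.*

*Then $M$ is neither stable nor sound.*

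PROOF. Define
$$\varphi_s(x)=G^1(s)\cdot x+\sum_{k\ge1}\max\{0,\ (G^{k+1}(s)-G^k(s))\cdot(x-X^k(s))\}.$$
Only finitely many terms are nonzero. By (i), at $x=X^\nu(s)$ the affine expression in the $k$th term is nonnegative for $k<\nu$ and nonpositive for $k\ge\nu$. Hence $G^\nu(s)\in\partial\varphi_s(X^\nu(s))$.

By (ii), either $X^\nu(s)$ is eventually constant or $\varphi_s(X^\nu(s))$ grows linearly in $\nu$. For small $\eta>0$ and large $\beta$, the function
$$f_s(x)=\max\{\varphi_s(x),\ \eta|x|_1-\beta\}$$
therefore agrees with $\varphi_s$ at every $X^\nu(s)$. These functions form a test problem and satisfy (2.1). Since Step 1 has a unique solution, the algorithm generates the prescribed sequence, which is unbounded.

Now choose $\ell$ so large that (ii) applies from $\ell-1$ onward and
$$a(s)\cdot(X^\nu(s)-X^\ell(s))\le0\qquad(1\le\nu\le\ell,\ s\in S).$$
Add $\max\{0,a(s)\cdot(x-X^\ell(s))\}$ to $f_s$. The first $\ell$ iterations are unchanged. Moreover $-W^\ell(s)=G(s)+a(s)$ is now a subgradient at $X^\ell(s)$, so the algorithm remains at $(X^\ell,W^\ell)$ forever. But the cost at $X^\ell(s)$ exceeds that at $X^{\ell-1}(s)$ by at least $G(s)\cdot a(s)$. Thus $X^{\ell-1}$ dominates $X^\ell$. □

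Some of our results concern a narrower class of rules. A *voting rule* is specified by one function $m_{t,A}:\mathbb R^A\to\mathbb R$ for each bundle, applied separately to every coordinate of $X_t$. Each function must be nondecreasing, must depend on every one of its arguments, and must satisfy
$$m_{t,A}(0)=0,\qquad m_{t,A}(z+c\mathbf 1)=m_{t,A}(z)+c\quad(c\in\mathbb R).$$
Here and below, $\mathbf 1$ denotes a vector or policy whose entries all equal 1. These functions are 1-Lipschitz in the maximum norm. Examples are medians, trimmed means, and averages with positive weights chosen independently for each bundle. A voting rule is defined in all dimensions $n_t$ at once, and it is *translation-equivariant*:
$$M(X+Y)=M(X)+Y\qquad(Y\in\mathscr N).\tag{3.3}$$

**4. Stability and the existence of weights.** We return to an arbitrary rule (1.2). The first step examines a single disagreement among the scenarios.

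PROPOSITION 4.1. *If $M$ is stable or sound, then no $D(X)$ is incoherent. The latter property implies*
$$M(X)_t(s)\in\operatorname{conv}\{X_t(s')\mid s'\in A\}\qquad(s\in A\in\mathscr A_t).\tag{4.1}$$

PROOF. Suppose (3.1) holds for $U=D(X)$. Put $a=\varepsilon Y$ and prescribe
$$\hat X^0=M(X)-a,\qquad X^1=X,\qquad X^\nu=M(X)+(\nu-1)a\quad(\nu\ge2).$$
Then $W^\nu=U$ and $G^\nu=-U-a$ for all $\nu\ge1$. For small $\varepsilon>0$, Proposition 3.2 gives a contradiction.

If (4.1) fails, separation gives a vector $e$ with $e\cdot D(X)_t(s)<0$ for all $s\in A$. The policy $Y$ equal to $e$ on the bundle $(t,A)$, and zero elsewhere, shows that $D(X)$ is incoherent. □

The decisive step compares three disagreements. We place them far apart along a decelerating path, so that convexity imposes no relation among them.

PROPOSITION 4.2. *A rule that is stable or sound is linear.*

PROOF. Let $H^1,H^2,H^3\in\mathscr E$ have their sum in $\mathscr N$. We claim that for all sufficiently large $R$,
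$$D(H^1-5R\mathbf 1)+D(H^2)+D(H^3+5R\mathbf 1)=0.\tag{4.2}$$
By (4.1), each term is bounded independently of $R$. Below, $O(1)$ denotes a quantity with a bound independent of $R$.

Denote the left side of (4.2) by $-b$. Then $b\in\mathscr N$. Suppose that one coordinate of $b$ has a value $\beta\ne0$ on some bundle, and let $\sigma$ be the sign of $\beta$. Let $Y\in\mathscr N$ equal $\sigma$ in that coordinate on that bundle, and zero elsewhere. Put $E=\sigma\mathbf 1$. After interchanging $H^1$ and $H^3$ if $\sigma=-1$, the three policies in (4.2) are $H^1-5RE$, $H^2$ and $H^3+5RE$.

Choose $0<\varepsilon<\min\{1,|\beta|\}$. Prescribe $\hat X^0=-11RE$ and
$$X^1=H^1-5RE,\quad X^2=H^2,\quad X^3=3RE,\quad X^4=H^3+5RE,$$
$$X^\nu=6RE+(\nu-5)\varepsilon Y\qquad(\nu\ge5).$$
Then $\hat X^\nu=X^\nu+O(1)$ and $W^\nu=O(1)$, with $W^\nu=-b$ for $\nu\ge4$. Consequently
$$(G^1,\dots,G^5)=(-6,-5,-3,-2,-1)\,RE+O(1),\qquad G^\nu=b-\varepsilon Y\quad(\nu\ge6).$$

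Each increment of $G$ is either zero or of the form $cRE+O(1)$ with $c\ge1$. Each increment of $X$ is either of that form or equal to $\varepsilon Y$. Since $E(s)\cdot Y(s)=1$ wherever $Y(s)\neq0$, condition (i) of Proposition 3.2 holds once $R$ exceeds a bound depending only on $H^1,H^2,H^3$. Condition (ii) holds with $a=\varepsilon Y$, because
$$(b(s)-\varepsilon Y(s))\cdot Y(s)=|\beta|-\varepsilon>0\quad\text{wherever }Y(s)\ne0.$$
This contradiction proves (4.2).

For $H\in\mathscr E$ and $Y\in\mathscr N$, apply (4.2) to the triples $(0,H,-H)$ and $(0,H+Y,-H)$, with the same large $R$. This gives $D(H+Y)=D(H)$. The translations in (4.2) can therefore be dropped, and
$$D(H^1)+D(H^2)+D(H^3)=0\quad\text{whenever }H^1+H^2+H^3=0.$$
Thus $D$ is odd and additive. By (4.1) it is bounded on bounded sets, so it is linear. □

It remains to reconcile the weights used by different bundles.

PROPOSITION 4.3. *A linear rule whose kernel contains no incoherent element is a ranked average.*

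PROOF. Since $D(X)\in\ker M$, property (4.1) holds. The compromise for $(t,A)$ therefore vanishes when $X_t$ vanishes on $A$, and so it has the form $\sum_{s\in A}P_sX_t(s)$ for certain matrices $P_s$. Again by (4.1), $P_sv$ lies on the segment from $0$ to $v$ for every $v$. Hence $P_s=q^{t,A}_sI$, where $q^{t,A}$ is a probability vector on $A$.

Suppose $S_1,\dots,S_{j-1}$ have been chosen and do not exhaust $S$. Let $\mathscr B$ consist of the bundles that meet none of them. If $\mathscr B$ is empty, put all remaining scenarios in $S_j$, with any positive weights.

Otherwise let $S'$ be the union of the sets $A$ occurring in $\mathscr B$. Let $\mathscr V\subset\mathbb R^{S'}$ be the sum of the subspaces
$$\{u\in\mathbb R^A\mid q^{t,A}\cdot u=0\},\qquad(t,A)\in\mathscr B,$$
with vectors extended by zero.

We claim that $\mathscr V$ contains no strictly negative vector $\sum u^{t,A}$. If it did, we could put $u^{t,A}$ in the first coordinate of $U_t$ on $A$, and $1$ in the first coordinate of $Y_t$ on $A$, for each $(t,A)\in\mathscr B$. With all other entries zero, we would have $MU=0$ and (3.1).

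By separation there is a nonzero $p\ge0$ on $S'$ orthogonal to $\mathscr V$. This means that
$$p|_A=p(A)\,q^{t,A}\qquad\text{for all }(t,A)\in\mathscr B.$$
Take $S_j$ to be the support of $p$, with these weights. The bundles of rank $j$ then have the required form. The construction ends after finitely many steps. □

THEOREM 4.4. *For any information structure, any dimensions $n_t\geq1$, any $r>0$ and any aggregation rule $M$, the following are equivalent:*

*(a) $M$ is stable;*

*(b) $M$ is sound;*

*(c) $M$ is a ranked average, that is, an operator $J_p$ or a limit of such operators.*

PROOF. Proposition 3.1 shows that (c) implies (a) and (b). Propositions 4.1–4.3 show that either of these implies (c). □

COROLLARY 4.5. *Allow polyhedral sets $C_s$ to be added to the test problems, subject to the existence of an admissible, implementable policy. The policies $\hat X^\nu$ of the direct form converge to an admissible policy, for every such problem and every initial policy, if and only if $M=J_p$ for some positive weights $p$.*

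PROOF. For $M=J_p$, the expected cost problem is equivalent to a linear program with finite value. Primal and dual solutions exist, and Theorem 5.1 of [1] applies.

Conversely, the stated property implies stability, so $M$ is a ranked average. Suppose it gives weight zero to some $s\in A$ in a bundle $(t,A)$. Let every cost be $|x|_1$, and in scenario $s$ alone require the first coordinate of $x_t$ to be at least 1. From $\hat X^0=0$, only this ignored entry of $X^\nu$ ever differs from zero. Hence $\hat X^\nu=0$ for all $\nu$, and this policy is inadmissible.

Every bundle must therefore lie within a single $S_j$, which means that $M=J_p$. □

The freedom to choose the initial policy matters in Theorem 4.4. Consider one scalar decision and an odd number of scenarios, and start the median rule at the median of the scenario solutions, say $0$. As long as the compromise is $0$, nonexpansiveness of the proximal mappings prevents any proposal from changing sign. The median therefore never moves. Three coordinates remove this exception.

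PROPOSITION 4.6. *Let $M$ be a voting rule that is not of the form $J_p$, and let every $n_t\ge3$. There is a test problem with unique scenario solutions $X^0(s)$ on which both forms of the algorithm, started from $\hat X^0=M(X^0)$ and $W^0=0$, generate unbounded policies.*

PROOF. We first find an incoherent $U$ with $M(U)=0$. If $M$ is linear, its bundle weights are all positive. It is then not a ranked average, and Proposition 4.3 supplies $U$.

Otherwise some $m=m_{t,A}$ is not additive, so there are $h^1+h^2+h^3=0$ with $\beta=\sum_jm(h^j)\ne0$. In three coordinates of that bundle, let $U$ have the values $h^j-m(h^j)\mathbf 1$ and let $Y$ have the value $\operatorname{sign}\beta$. With all other entries zero, (3.1) holds.

Put $a=\varepsilon Y$ and $G=-U-a$, with $\varepsilon>0$ so small that $G(s)\cdot a(s)>0$ wherever $a(s)\ne0$. Define
$$f_s(x)=\max\{G(s)\cdot(x-U(s)),\ \eta|x-U(s)|_1\}.$$
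Then $X^0=U$ and $\hat X^0=0$. Because $\nu a-U=(\nu+1)a+G$, a small $\eta>0$ makes the first expression attain the maximum at $U(s)+a(s)$ and at every $\nu a(s)$. By (2.1), both forms generate $X^1=U+a$ and $X^\nu=\nu a$ for $\nu\ge2$, with $W^\nu=U$ and $\hat X^\nu=\nu a$ for $\nu\geq1$. □

**5. Convergence in the well-conditioned case.** From now on we use the shifted form, with arbitrary $r>0$. A problem is of *class $(\mu,L)$*, where $0<\mu<L$, if $C_s=\mathbb R^n$ and each $f_s$ is $\mu$-strongly convex with $L$-Lipschitz gradient.

We use the following standard inequality [13, Theorem 2.1.12]. If $\xi$ is the difference of two points and $\zeta$ the difference of the corresponding gradients of $f_s$, then
$$(L+\mu)\,\xi\cdot\zeta\ge\mu L|\xi|^2+|\zeta|^2.\tag{5.1}$$
With $c=(L+\mu)/2$, this is equivalent to $|\zeta-c\xi|\le\frac12(L-\mu)|\xi|$.

Write $\nabla f(X)$ for the policy $s\mapsto\nabla f_s(X(s))$. Under (3.3), the pairs left fixed by the algorithm are those with
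$$X^*\in\mathscr N,\qquad W^*=-\nabla f(X^*),\qquad M(W^*/r)=0.\tag{5.2}$$
For $M=J_p$ this is the optimality condition of [1]. For the median it says that every decision variable has median marginal cost zero. In general it describes an equilibrium, which need not minimize an expected cost.

THEOREM 5.1. *Let $M$ be any rule satisfying (3.3). Suppose it is $\lambda$-Lipschitz in the norm $\|X\|^2=\sum_sp_s|X(s)|^2$ for some positive weights $p$, and that*
$$\lambda(L-\mu)<L+\mu.\tag{5.3}$$
*Then for every problem of class $(\mu,L)$ and every $r>0$, (5.2) has a unique solution, and the shifted algorithm converges to it linearly. More precisely, put*
$$V^\nu=\lambda^{-2}\|\hat X^\nu-X^*\|^2+r^{-2}\|(I-J_p)(W^\nu-W^*)\|^2,$$
$$\delta=\sqrt{1-\lambda^{-2}},\qquad\delta_0=\frac{2\sqrt{\mu L}}{L+\mu},\qquad\rho=\frac{\sqrt{\mu L}}r.$$
*Then $\delta<\delta_0$, and*
$$V^\nu\le\Big(1-\frac{(\delta_0-\delta)(1-\delta)}{\rho+\rho^{-1}}\Big)V^{\nu-1}.\tag{5.4}$$

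PROOF. We have $\lambda\ge1$ by (1.2), and (5.3) is equivalent to $\delta<\delta_0$. By (3.3), (5.1) and (5.3), the mapping
$$Y\mapsto Y+\frac rcM\Big(-\frac{\nabla f(Y)}r\Big)=\frac rcM\Big(\frac{cY-\nabla f(Y)}r\Big)$$
is a contraction of $\mathscr N$. This gives existence and uniqueness in (5.2).

Consider any difference $u=D(Z)-D(Z')$. For $Y\in\mathscr N$ we have $M(D(Z)+Y)=Y$ and $M(D(Z'))=0$. Hence $\|Y\|\le\lambda\|Y+u\|$, or
$$\delta^2\|Y\|^2+2\langle Y,J_pu\rangle+\|u\|^2\ge0.$$
Since $Y$ is arbitrary,
$$\Gamma(u):=\delta^2\|u\|^2-\|J_pu\|^2\ge0.\tag{5.5}$$

Fix $\nu$, and let $y=\hat X^\nu-X^*$ and $u=(W^\nu-W^*)/r$. Let $y^-$ and $u^-$ be the preceding values, and let $\Delta$ denote the change in any quantity from iteration $\nu-1$ to iteration $\nu$. Inequality (5.5) applies to each of $u$, $u^-$ and $\Delta u$. Put
$$\Sigma=\|y\|^2+\|u\|^2,\qquad\Pi=\rho\|y\|^2+\rho^{-1}\|u\|^2.$$
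Then
$$V^\nu=(1-\delta^2)\Sigma+\Gamma(u),\qquad\lambda^{-2}\Sigma\le V^\nu\le\Sigma.\tag{5.6}$$

Let $x=y+\Delta u$ and $h=u+\Delta y$. Step 3 and (2.1) give $x=X^\nu-X^*$ and $-rh=\nabla f(X^\nu)-\nabla f(X^*)$. Therefore (5.1) yields
$$Q:=2\langle x,h\rangle+\delta(\rho\|x\|^2+\rho^{-1}\|h\|^2)\le-(\delta_0-\delta)(\rho\|x\|^2+\rho^{-1}\|h\|^2).\tag{5.7}$$

We shall prove that $Q\ge\Delta V$. Define
$$\tilde y=\rho^{1/2}y+\rho^{-1/2}\Delta y,\qquad\tilde u=\rho^{-1/2}u+\rho^{1/2}\Delta u.$$
Then
$$Q=\delta\|\tilde y+\tilde u\|^2+2(1-\delta)\langle x,h\rangle.\tag{5.8}$$
Every quadratic form $q$ satisfies
$$q(\sigma^{1/2}v+\sigma^{-1/2}\Delta v)=\sigma q(v)+(1+\sigma^{-1})q(\Delta v)+\Delta q(v)\qquad(\sigma>0).$$
Applied to the squared norm and to $\Gamma$, this gives
$$\|\tilde y\|^2+\|\tilde u\|^2\ge\Pi+\Delta\Sigma,\qquad\Gamma(\tilde u)\ge\Delta\Gamma(u).$$
Because $\tilde y\in\mathscr N$, we also have $2\delta\langle\tilde y,\tilde u\rangle\ge-\delta^2\|\tilde y\|^2-\|J_p\tilde u\|^2$. Consequently
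$$\begin{aligned}\delta\|\tilde y+\tilde u\|^2&\ge\delta(1-\delta)(\|\tilde y\|^2+\|\tilde u\|^2)+\Gamma(\tilde u)\\&\ge\delta(1-\delta)(\Pi+\Delta\Sigma)+\Delta\Gamma(u).\end{aligned}$$
For the other term of (5.8), inequality (5.5) gives $|\langle y,u\rangle|\le\delta\|y\|\|u\|$, so that
$$2\langle x,h\rangle=2\langle y,u\rangle+\Delta\Sigma+\|\Delta y+\Delta u\|^2\ge-\delta\Pi+\Delta\Sigma.$$
On substitution in (5.8), the terms in $\Pi$ cancel. What remains is
$$Q\ge(1-\delta^2)\Delta\Sigma+\Delta\Gamma(u)=\Delta V.$$

Finally, $x-h=y^--u^-$. By Cauchy–Schwarz, (5.5) and (5.6),
$$(\rho+\rho^{-1})(\rho\|x\|^2+\rho^{-1}\|h\|^2)\ge\|y^--u^-\|^2\ge(1-\delta)V^{\nu-1}.$$
Together with (5.7) this proves (5.4). By (5.6), both policies and prices converge linearly. □

For $M=J_p$ one can take $\lambda=1$, and $V^\nu$ becomes the squared distance used in Theorem 5.1 of [1]. In general $r$ affects the rate in (5.4), but it does not enter condition (5.3).

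**6. Cycling in the ill-conditioned case.** We now show that, for voting rules, the threshold in (5.3) is sharp once the weights are chosen optimally.

By Rademacher's theorem, each $m_{t,A}$ is differentiable almost everywhere. Let $\mathscr Q_{t,A}$ be the set of its gradients at points of differentiability. These are probability vectors on $A$. Since no argument is ignored,
$$\text{for each }s\in A\text{ there is }q\in\mathscr Q_{t,A}\text{ with }q_s>0.\tag{6.1}$$
Define
$$\Lambda_p^2=\max_{(t,A)}\ \sup_{q\in\mathscr Q_{t,A}}\ \sum_{s\in A}\frac{q_s^2}{p_s/p(A)},\qquad\Lambda=\inf_{p>0}\Lambda_p,\qquad\kappa^*=\frac{\Lambda+1}{\Lambda-1}.\tag{6.2}$$
The sum is one plus the chi-square divergence of $q$ from the conditional weights on $A$. Hence $\Lambda\ge1$. We take $\kappa^*=\infty$ when $\Lambda=1$.

THEOREM 6.1. *Let $M$ be a voting rule, let $0<\mu<L$, and let $r>0$.*

*(a) If $L/\mu<\kappa^*$, the shifted algorithm converges linearly to the unique solution of (5.2) on every problem of class $(\mu,L)$, in all dimensions.*

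*(b) If $L/\mu>\kappa^*$ and every $n_t\ge3|S|$, there is a problem of class $(\mu,L)$, with infinitely differentiable costs, on which the shifted algorithm has a periodic orbit whose policies $\hat X^\nu$ are not constant.*

*(c) One has $\kappa^*=\infty$ if and only if $M=J_p$ for some positive weights $p$.*

PROOF. The bound on the gradients in (6.2) gives
$$p(A)\,|m_{t,A}(z)-m_{t,A}(z')|^2\le\Lambda_p^2\sum_{s\in A}p_s|z_s-z_s'|^2.$$
Summing over bundles and coordinates shows that $M$ is $\Lambda_p$-Lipschitz. Part (a) now follows from Theorem 5.1.

Link two scenarios when they share a bundle. Both the algorithm and the minimization in (6.2) separate over the connected components, and $\Lambda$ is the largest of the component values. In (b), unused components and surplus coordinates can be given the cost $\frac\mu2|x|^2$ and kept at zero. We may therefore assume that $S$ is connected and, in (b), that every $n_t=3|S|$.

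By (6.1) and connectedness, a bound on $\Lambda_p$ bounds all ratios $p_s/p_{s'}$. The infimum in (6.2) is therefore attained. It equals 1 exactly when, for some $p$, every gradient of every $m_{t,A}$ equals the conditional weights on $A$. This proves (c).

For (b), put $\gamma=(L+\mu)/(L-\mu)$, so that $1<\gamma<\Lambda$. A *layer* consists of one coordinate from each period. A *linearization* is the derivative of $M$, on one or several layers, at a point of differentiability. It is a linear projection onto the implementable policies. Its gradients $q\in\mathscr Q_{t,A}$ can be chosen independently for each bundle and layer, since these involve disjoint variables.

*Step 1: amplification in every scenario.* Consider the convex cone in $\mathbb R^S$ generated by the vectors
$$\big(|(PZ)(s)|^2-\gamma^2|Z(s)|^2\big)_{s\in S},$$
where $P$ is a linearization and $Z$ a policy on one layer. Suppose it contains no strictly positive vector. Separation then gives a nonzero $p\ge0$ whose inner product with every generator is nonpositive. Taking $Z$ supported on one bundle, we obtain
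$$p(A)(q\cdot z)^2\le\gamma^2\sum_{s\in A}p_sz_s^2\qquad(q\in\mathscr Q_{t,A},\ z\in\mathbb R^A).$$
By (6.1), $p(A)>0$ implies that $p$ is positive throughout $A$. By connectedness, $p>0$. The choice $z_s=q_s/p_s$ now gives $\Lambda_p\le\gamma$, a contradiction.

By Carathéodory's theorem, some sum of at most $|S|$ generators is strictly positive; the coefficients can be absorbed into the policies. Put these generators on separate layers. We obtain, on $|S|$ layers, a linearization $P$ and a policy $Z$ such that $Y=PZ$ satisfies
$$|Y(s)|>\gamma|Z(s)|\qquad\text{for all }s.\tag{6.3}$$
Let $U=(c/r)(Z-Y)\in\ker P$, where again $c=(L+\mu)/2$.

*Step 2: room for a correction.* The subspaces $\{u\in\mathbb R^A\mid q\cdot u=0\}$, taken over all bundles and all $q\in\mathscr Q_{t,A}$, span $\mathbb R^S$. Otherwise some $\pi\ne0$ would satisfy $\pi|_A=\pi(A)q$ for all of them. The weights $p_s=|\pi_s|$ would satisfy the same equations. They would be positive by (6.1) and connectedness, and would give $\Lambda_p=1$.

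Select at most $|S|$ of these subspaces that span, and use one layer for each. We obtain a linearization $P'$ on $|S|$ layers for which
$$U'\mapsto(\mathbf 1\cdot U'(s))_{s\in S}\quad\text{maps }\ker P'\text{ onto }\mathbb R^S.\tag{6.4}$$

*Step 3: a cycle for the linearized rule.* On $3|S|$ layers, let $\bar Z$ be a point at which $M$ has derivative $P\oplus P\oplus P'$. For small $\omega>0$, put $\tau=1-e^{-i\omega}$ and $\sigma=\sqrt{\sin\omega}$. For $U'\in\ker P'$, define the complex policies
$$y=(Y,iY,\sigma\mathbf 1),\qquad u=(U,iU,i\sigma U'),\qquad x=y+\tau u,\qquad g=-r(u+\tau y).$$
The derivative of $M$ at $\bar Z$ fixes $y$ and annihilates $u$. Expansion shows that $\operatorname{Im}\big(\overline{x(s)}\cdot g(s)\big)$ equals $-r\sin\omega$ times
$$(1-|\tau|^2)\,\mathbf 1\cdot U'(s)+2\big(|Y(s)|^2-|U(s)|^2\big)+\sin\omega\,\big(|\mathbf 1|^2-|U'(s)|^2\big).\tag{6.5}$$
At $\omega=0$, these expressions form a surjective affine function of $U'$, by (6.4). The implicit function theorem gives $U'=U'(\omega)$, bounded as $\omega\to0$, for which all of them vanish.

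As $\omega\to0$,
$$x(s)\to(Y(s),iY(s),0),\qquad g(s)-cx(s)\to-c\,(Z(s),iZ(s),0).$$
For small $\omega$, the vectors $\operatorname{Re}x(s)$ and $\operatorname{Im}x(s)$ are therefore independent. Define a linear map $B_s$ on their span by sending them to the real and imaginary parts of $g(s)-cx(s)$. The vanishing of (6.5) says that $v\cdot B_sv'=v'\cdot B_sv$ on this plane. By (6.3),
$$\|B_s\|\to c\,\frac{|Z(s)|}{|Y(s)|}<\frac{L-\mu}2.$$

Kreĭn's extension theorem [14, §125] states that a bounded symmetric operator from a subspace into a Hilbert space has a self-adjoint extension to the whole space with the same norm. Fix $\omega=2\pi/N$ with $N$ a large integer. Extend each $B_s$ in this way and add $cI$. We obtain real symmetric matrices $H_s$ with
$$\mu I\prec H_s\prec LI,\qquad H_sx(s)=g(s).\tag{6.6}$$

*Step 4: an exact cycle.* For small $\varepsilon>0$, prescribe the $N$-periodic sequences
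$$Z^\nu=\bar Z+\varepsilon\operatorname{Re}\big(e^{i\nu\omega}(y+u)\big),\qquad\hat X^\nu=M(Z^\nu),\qquad W^\nu=rD(Z^\nu).$$
Put $X^\nu=Z^\nu-W^{\nu-1}/r$, and define $G^\nu$ by (2.1). The aggregation (2.2) and the price update then hold exactly. Differentiability at $\bar Z$ gives
$$\begin{aligned}\hat X^\nu&=M(\bar Z)+\varepsilon\operatorname{Re}(e^{i\nu\omega}y)+o(\varepsilon),\\X^\nu&=M(\bar Z)+\varepsilon\operatorname{Re}(e^{i\nu\omega}x)+o(\varepsilon),\\G^\nu&=-rD(\bar Z)+\varepsilon\operatorname{Re}(e^{i\nu\omega}g)+o(\varepsilon).\end{aligned}$$
In particular, $\hat X^\nu$ is not constant.

Let $\varphi_s$ be a quadratic function with Hessian $H_s$ whose gradient at $M(\bar Z)(s)$ is $-rD(\bar Z)(s)$. By (6.6),
$$d^\nu_s:=G^\nu(s)-\nabla\varphi_s(X^\nu(s))=o(\varepsilon).$$
The points $X^1(s),\dots,X^N(s)$ are pairwise at least $2\beta\varepsilon$ apart, for some $\beta>0$ independent of small $\varepsilon$. Take a smooth function $\chi$, equal to 1 near the origin and supported in the open unit ball, and set
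$$f_s(\xi)=\varphi_s(\xi)+\sum_{\nu=1}^Nd^\nu_s\cdot(\xi-X^\nu(s))\ \chi\Big(\frac{\xi-X^\nu(s)}{\beta\varepsilon}\Big).$$
Then $\nabla f_s(X^\nu(s))=G^\nu(s)$, so (2.1) holds. The Hessians of the added terms tend uniformly to zero with $\varepsilon$. By (6.6), the problem is of class $(\mu,L)$ when $\varepsilon$ is small. □

The threshold is often easy to compute. Suppose each bundle uses the mean of the middle $k_{t,A}$ of its $|A|$ proposals. The gradients are then the uniform distributions on subsets of $A$ of size $k_{t,A}$. Averaging the sum in (6.2) over these subsets gives at least $|A|/k_{t,A}$, and equal weights attain this value in every bundle at once. Hence, for any information structure,
$$\Lambda^2=\max_{(t,A)}\frac{|A|}{k_{t,A}}.$$
For a single bundle that retains $k$ of $N$ proposals,
$$\kappa^*=\frac{\sqrt N+\sqrt k}{\sqrt N-\sqrt k}.$$
The median of an odd number of scenarios is the case $k=1$.

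Inconsistent weights can be assessed in the same way. Suppose two scenarios are indistinguishable for two periods, and receive the weights $\frac12(1+\varepsilon,1-\varepsilon)$ in the first period and $\frac12(1-\varepsilon,1+\varepsilon)$ in the second. By symmetry and convexity, equal weights are optimal in (6.2). Thus $\Lambda^2=1+\varepsilon^2$, and $\kappa^*\sim4/\varepsilon^2$ as $\varepsilon\to0$.

Theorem 6.1 does not address the boundary case $L/\mu=\kappa^*$. Nor does it determine the threshold in small dimensions, where it may be larger.
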